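# What Do Passed Equidispersion Tests Certify? Exact Error Amplification in Layerwise Poisson DAG Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-based learners such as PoET build a Poisson DAG in layers, admitting a node once it looks equidispersed given the nodes already placed. Any such test accepts small nonzero gaps. We ask how wrong the output can be when every layer passes with a gap of at most $\tau$, and we answer exactly. For rates in $[a,b]$ and $T$ layers, the Kullback–Leibler error is at most $\tau\{(b/a)^T-1\}/\{2(b-a)\}$, and this constant is optimal. The amplification affects the graph itself: on $O(\log(1/\tau))$ nodes, population PoET can reverse an edge of constant strength without reporting a violation. We find the exact constant for every Bregman dispersion statistic, and construct a Chebyshev statistic for which it is at most $3T$. This statistic reduces the dependence of the validation sample size on depth from $(b/a)^{2T}$ to $T^{\Theta(\log\log T)}$, an order that no smooth nodewise dispersion statistic improves. It yields simultaneous finite-sample guarantees for all accepted links, with any regression method and no condition on sparsity, smoothness, or minimum edge strength.

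## 1 Introduction

Poisson directed acyclic graph (DAG) models are a standard tool for learning causal structure from counts. A node is equidispersed given its parents and becomes overdispersed when a parent is left out, so the graph can be built from the sources downward (Park & Raskutti, 2015; 2018; Zhou et al., 2022). PoET (Anonymous, 2026) makes each step a test. It labels a node SELECTED when the test passes, and it stops when no remaining node passes.

However, it is not known what a completed run certifies. Consistency proofs work on the event that every decision is correct, where no node is ever conditioned on a descendant. One weak edge is enough to leave this event, because its child can be placed too early. Conditioning on that child makes the parent *underdispersed*. This deficit can conceal the overdispersion caused by a second missing edge, and the process can repeat. The question is whether each concealed edge can be stronger than the one before.

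We determine the exact rate at which these errors grow. Our contributions are listed below, and Appendix A.1 compares them with earlier work.

- *Exact amplification.* For the usual dispersion gap, the worst-case growth per layer equals the ratio of the largest rate to the smallest. We obtain the exact constant for a class of statistics containing this one, with no assumption that the fitted order is correct.
- *Undetected reversal.* A gap that is exponentially small in the number of nodes can make population PoET reverse a strong edge and label every node SELECTED.
- *An optimal statistic.* Every fixed dispersion statistic, including the Pearson-weighted one, amplifies exponentially. A polynomial statistic of degree $O(\log T)$ has linear amplification up to depth $T$, at the smallest possible cost up to a factor of two in the exponent.
- *Graph-level error control.* Layerwise learning with this statistic bounds the error of every accepted link in finite samples, even when it stops early.

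## 2 Preliminaries

This section defines the fits, the errors, and the statistics that we compare. Fix $I=[a,b]$ with $0<a<b<\infty$. We write $\mathbb E_u$ for expectation over $N\sim\mathrm{Poisson}(u)$. The letter $B$ denotes constants that depend only on $a,b$ and may change between occurrences.

### 2.1 Poisson DAG models and layered fits

The true law $P$ of $X=(X_j)_{j\in V}$, with $|V|=p$, factorizes over a DAG $G$, and
$$X_j\mid X_{\mathrm{Pa}(j)}\sim\mathrm{Poisson}\{\mu_j(X_{\mathrm{Pa}(j)})\}.$$
The links $\mu_j$ are arbitrary functions with values in $I$. An unsubscripted $\mathbb E$ refers to $P$.

A *$T$-layer fit* consists of an ordered partition $L_1,\dots,L_T$ of $V$ and links $\nu_j$ with values in $I$. Put $A_t=L_1\cup\dots\cup L_t$ and $A_0=\emptyset$. For $j\in L_t$, the link $\nu_j$ is a function of $X_{A_{t-1}}$, and the variables on which it depends are the fitted parents of $j$. These links define a Poisson DAG law $Q$. The layers need not respect $G$.

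Regarding links as random variables, we measure error by $\mathrm{KL}(P\|Q)$ and by the link errors
$$e_j=\mathbb E\big(\sqrt{\mu_j}-\sqrt{\nu_j}\big)^2 .$$
The *strength* of a true edge $i\to j$ is $s_{ij}=\mathbb E\,\mathrm{Var}(\sqrt{\mu_j}\mid X_{V\setminus\{i,j\}})$. This is the squared $L^2$ distance from $\sqrt{\mu_j}$ to the functions of $X_{V\setminus\{i,j\}}$. Therefore
$$s_{ij}>e_j\quad\Longrightarrow\quad i\text{ is a fitted parent of }j. \tag{1}$$

### 2.2 Dispersion statistics

**Definition 1** (Dispersion statistic)**.** Let $\psi:\mathbb N_0\times I\to\mathbb R$ be twice continuously differentiable in its second argument $v$, with $|\psi|+|\partial_v\psi|+|\partial_v^2\psi|\le Ke^{Kx}$ for some $K$. Put
$$\Psi(u,v)=\mathbb E_u\psi(N,v),\qquad c(v)=v\,\partial_u^2\Psi(v,v),\qquad c_*=\min_I c .$$
We call $\psi$ a *dispersion statistic* if $\Psi\ge0$ on $I^2$, $\Psi(v,v)=0$ on $I$, and $c_*>0$. Its node and layer gaps are
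$$\Delta_j=\mathbb E\,\psi(X_j,\nu_j),\qquad \Delta(L_t)=\sum_{j\in L_t}\Delta_j .$$

PoET uses $\psi(x,v)=(x-v)^2-x$. Evaluating it at $v=\mathbb E(X_j\mid X_S)$ and taking expectations gives the population gap
$$\Delta_{j|S}=\mathbb E\,\mathrm{Var}(X_j\mid X_S)-\mathbb EX_j ,$$
which is nonincreasing in $S$.

More generally, let $g:\mathbb N_0\to\mathbb R$ grow at most exponentially, and suppose that $\varphi(u)=\mathbb E_u g(N)$ satisfies $\varphi''>0$ on $I$. The associated *Bregman statistic* is
$$\psi(x,v)=g(x)-\varphi(v)-\varphi'(v)(x-v). \tag{2}$$
Here $\Psi$ is the Bregman divergence of $\varphi$, and $c(v)=v\varphi''(v)$. We set
$$\kappa=\frac{\max_I v\varphi''(v)}{\min_I v\varphi''(v)} .$$
PoET's statistic is the case $g(x)=x(x-1)$, for which $\varphi(u)=u^2$, $c_*=2a$, and $\kappa=b/a$.

### 2.3 Amplification and cost

The *amplification constant* $\Gamma_T(\psi)$ is the smallest $\Gamma\in[0,\infty]$ such that
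$$\max_{t\le T}|\Delta(L_t)|\le\tau\quad\Longrightarrow\quad \mathrm{KL}(P\|Q)\le\Gamma\tau$$
for all $\tau>0$, all $p$, all true models, and all $T$-layer fits.

Let $M(\psi)=\max_{v\in I}\mathbb E_v\psi(N,v)^2$ be the largest null variance. To certify an error of $\varepsilon$, the gaps must be resolved to within $\varepsilon/\Gamma_T$. The null standard error $\sqrt{M/n}$ reaches this level at $n=M\Gamma_T^2/\varepsilon^2$. We therefore call $M\Gamma_T^2$ the *cost* of $\psi$. Rescaling $\psi$ does not change it.

## 3 Layerwise Learning with the Chebyshev Statistic

Section 4 shows that amplification is small when $v\varphi''(v)$ is nearly constant. Section 3.1 constructs such a statistic, and Section 3.2 uses it for learning.

### 3.1 The statistic

Define
$$\rho=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad z(u)=\frac{a+b-2u}{b-a},\qquad k=\left\lceil\frac{\log(8T)}{\log\rho}\right\rceil .$$
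Let $\mathcal C_k$ be the Chebyshev polynomial of the first kind, and define $\varphi$ by
$$u\varphi''(u)=1-\frac{\mathcal C_k(z(u))}{\mathcal C_k(z(0))},\qquad \varphi(a)=\varphi'(a)=0. \tag{3}$$
The right side vanishes at $u=0$, so $\varphi$ is a polynomial of degree $k+1$. Replacing each monomial $u^i$ by $x(x-1)\cdots(x-i+1)$ gives a polynomial $g$ with $\mathbb E_ug(N)=\varphi(u)$. The *Chebyshev statistic* $\psi_T$ is (2) for this $g$. When $k=1$, it is a multiple of PoET's statistic.

### 3.2 Layerwise learning

A *learner* takes a node $j$ and a set $A\not\ni j$, and returns a function of $X_A$ with values in $I$. It is trained on data independent of the validation batches below. Any screening or pruning may take place inside it.

**Algorithm 1.** The inputs are a depth budget $T\le p$, an accuracy $\varepsilon\in(0,1)$, a learner, and $T$ independent validation batches of equal size. Set $\tau=\varepsilon/(18p)$ and $A_0=\emptyset$. For $t=1,\dots,T$:

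1. For each $j\notin A_{t-1}$, obtain $\nu_j$ from the learner applied to $(j,A_{t-1})$.
2. On batch $t$, compute a median-of-means estimate $\widehat\Delta_j$ of $\mathbb E\,\psi_T(X_j,\nu_j)$.
3. Let $L_t=\{j\notin A_{t-1}:\widehat\Delta_j\le2\tau\}$. Stop if $L_t$ is empty. Otherwise keep its links and set $A_t=A_{t-1}\cup L_t$.

The output is the set of assigned nodes with their links. The layer structure and the stopping rule come from PoET. The statistic and the one-sided acceptance rule differ.

## 4 Theory

We first determine how gaps propagate, and then optimize the statistic and analyze Algorithm 1. The proofs are in Appendix A.2.

### 4.1 Exact error amplification

The quantity that propagates is the cumulative log-likelihood ratio of the true links against the fitted ones:
$$F_t=\sum_{j\in A_t}\mathbb E\Big[X_j\log\frac{\mu_j}{\nu_j}-\mu_j+\nu_j\Big].$$
Thus $F_0=0$ and $F_T=\mathrm{KL}(P\|Q)$. Individual summands can be negative, because $\nu_j$ may depend on descendants of $j$.

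**Lemma 2** (Propagation across one layer)**.** *For every Bregman statistic, true model, layered fit, and $t\ge1$,*
$$0\le F_t\le\kappa F_{t-1}+\frac{\Delta(L_t)}{c_*},\qquad\qquad \sum_{j\in L_t}e_j\le F_{t-1}+F_t .$$

The second inequality gives the first a causal meaning. Together with (1), it shows that a fit with small $F_{t-1}$ and $F_t$ contains every strong edge into layer $t$, correctly oriented.

**Theorem 3** (Exact amplification)**.** *Let $T\ge1$.*

*(i) Every Bregman statistic satisfies*
$$\Gamma_T(\psi)=\frac{1+\kappa+\dots+\kappa^{T-1}}{c_*}.$$
*In particular, for $\psi(x,v)=(x-v)^2-x$,*
$$\Gamma_T(\psi)=\frac{(b/a)^T-1}{2(b-a)} .$$

*(ii) For any dispersion statistic, put $c^+(v)=v\,\mathbb E_v\{\partial_v\psi(N,v)\}^2/c(v)$ and $\kappa_+=\max_Ic^+/c_*$. Then $\kappa_+>1$ and*
$$\Gamma_T(\psi)\ge\frac{1+\kappa_++\dots+\kappa_+^{T-1}}{c_*}.$$
*This lower bound holds already for $p=T+2$ and true in-degree at most two.*

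The factor $b/a$ has a simple source. A given amount of information about a count explains more variance when its rate is high. Information gained from a descendant at rate $b$ can therefore offset $b/a$ times as much information lost at rate $a$. Dividing by the fitted mean does not remove the growth: for the Pearson-weighted statistic $\{(x-v)^2-x\}/v$, we have $c=2$ and $c^+=2+1/v$, so $\kappa_+=1+1/(2a)$.

Theorem 3 takes a supremum over fits. The next result shows that PoET's own search can reach a bad one. By *population PoET with tolerance $\tau$* we mean Algorithm 1 of Anonymous (2026), with each estimated gap replaced by $\Delta_{j|S}$ and with the equidispersion test passing exactly when $|\Delta_{j|S}|\le\tau$. The screening outcomes and the order of candidates may be arbitrary.

**Theorem 4** (Undetected reversal of a strong edge)**.** *Fix $1<q<b/a$. There are $s_0,\tau_0>0$ such that, for every $\tau\in(0,\tau_0)$, some Poisson DAG model with rates in $I$, in-degree at most two, and*
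$$p\le5+\frac{2\log(1/\tau)}{\log q}$$
*has the following property. Population PoET with tolerance $\tau$ labels every node SELECTED and reverses an edge of strength at least $s_0$. The links are Lipschitz, and they are non-degenerate: $\Delta_{j|S}>0$ for every set $S$ of non-descendants of $j$ that omits a parent.*

This does not contradict the consistency of PoET, which concerns a fixed model. It shows that the errors caused by weak edges need not stay on weak edges.

### 4.2 The optimal statistic and graph-level guarantees

**Theorem 5** (Optimal cost)**.** *The Chebyshev statistic satisfies $\Gamma_T(\psi_T)\le3T$. Let $\Lambda_T=\log T\,\log\log T/\log\rho$. As $T\to\infty$ with $a,b$ fixed,*
$$\inf_{\psi\ \mathrm{Bregman}}\log\{M(\psi)\Gamma_T(\psi)^2\}=(1+o(1))\Lambda_T ,$$
*and $\psi_T$ attains this rate. The infimum over all dispersion statistics is at least $(\tfrac12-o(1))\Lambda_T$.*

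The optimal cost is therefore $T^{\Theta(\log\log T)}$. The choice $\varphi(u)=u\log u$ would give $\kappa=1$, but this function is not entire and so is not of the form $\mathbb E_ug(N)$. The superpolynomial cost is the variance needed to approximate it.

**Theorem 6** (Finite-sample graph-level control)**.** *Let $\alpha\in(0,1)$. Run Algorithm 1 with a total validation sample size*
$$n\ge T\,k!\,B^k\,\frac{p^2\log(2p/\alpha)}{\varepsilon^2},\qquad\text{where } T\,k!\,B^k=e^{(1+o(1))\Lambda_T},$$
*for a sufficiently large $B$. For every Poisson DAG model with rates in $I$, the following hold with probability at least $1-\alpha$.*

*(i) Whatever the learner, every assigned node $j$ has $e_j\le\varepsilon$, and every true edge $i\to j$ with $s_{ij}>\varepsilon$ into such a node is returned. If all nodes are assigned, then $\mathrm{KL}(P\|Q)\le\varepsilon$.*

*(ii) Suppose that $G$ has at most $T$ topological layers, and that the learner achieves $\Delta_j\le\tau$ whenever $A\supseteq\mathrm{Pa}(j)$. Then all nodes are assigned.*

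The condition in (ii) is an ordinary excess-risk bound. Indeed, $\Delta_j$ is the risk of $\nu_j$ minus that of $\mu_j$ under the loss $-\varphi(v)-\varphi'(v)(x-v)$, whose absolute value is at most $B(1+x)$. The number of parents affects how hard this condition is to meet, but has no effect on (i).

For the models of Theorem 4, put $\ell=\log(1/\tau)$. Part (i) excludes the reversal with $\ell^{O(\log\log\ell)}$ validation observations. The standard error of the usual gap falls to $\tau$ only after order $e^{2\ell}$ observations.

**Unbounded rates.** The proof of Lemma 2 uses $b<\infty$ only for integrability and for $\kappa<\infty$. For square-integrable links with values in $[a,\infty)$, take $g(x)=x(H_x-1)$, where $H_x$ is the harmonic number. Its second difference is $1/(x+1)$, so $v\varphi''(v)=1-e^{-v}$. Lemma 2 then holds with $c_*=1-e^{-a}$ and $\kappa=1/(1-e^{-a})$. For the usual gap, in contrast, $\Gamma_2\to\infty$ as $b\to\infty$.

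## 5 Conclusion and Future Work

Passed equidispersion tests certify a fitted Poisson DAG only up to a factor exponential in its depth, and we have computed that factor exactly. It depends on the statistic. A Chebyshev statistic makes it linear and gives error control over all accepted links.

Two questions remain open. The first is the factor of two in the exponent of Theorem 5 for statistics outside the Bregman class. The second is whether a test that uses the nodes jointly can certify a fit with polynomially many observations. Our lower bound concerns the nodewise statistics of Definition 1 and does not exclude such a test.

## A Appendix

### A.1 Comparison with Related Work

Table 1 places the results beside the closest guarantees that we know.

*Table 1: Earlier guarantees and the present results.*

| Line of work | Existing guarantee | What is added here |
|---|---|---|
| PoET (Anonymous, 2026) | Consistency for a fixed non-degenerate model, with graph-level error control left open | The exact effect of passing tests with nonzero gaps, and finite-sample control for a modified procedure |
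| Overdispersion ordering (Park & Raskutti, 2015; 2018; Zhou et al., 2022) | Recovery when omitted parents produce a minimum gap | Bounds that remain valid after ordering errors |
| Greedy Bregman search (Rajendran et al., 2021) | Recovery under equal Bregman information, with sample size governed by a minimum gap | The stability of each Bregman generator in the Poisson model, and the asymptotically optimal generator |

**Ordering errors.** That weak edges can overturn conclusions about strong ones is known for discovery under faithfulness (Robins et al., 2003; Kelly & Mayo-Wilson, 2010). There the competing distributions are nearly indistinguishable. The reversal in Theorem 4 is caused by the procedure, as Theorem 6 shows. Shah et al. (2026) compare top-down and bottom-up recursion in non-Gaussian models and note that early errors can affect later steps. We know of no earlier exact propagation constant.

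**Other count-DAG methods.** Park & Park (2019) use higher factorial moments for identification. Song et al. (2026) prove consistency for a curvature-based ordering method. Deng et al. (2026) give finite-sample guarantees for global minimizers of a penalized objective in generalized linear DAGs. Lemma 2 applies to arbitrary links and to any fit, however obtained.

**Borrowed techniques.** Comparing a law with one in which some mechanisms are replaced underlies directed information (Raginsky, 2011). The geometric-mean step in Lemma 2 adapts the usual passage from likelihood to Hellinger distance (Barron & Cover, 1991). Unbiased estimation of a polynomial approximation to $u\log u$ comes from entropy estimation (Jiao et al., 2015; Wu & Yang, 2016), as does the harmonic-number correction (Grassberger, 2003).

### A.2 Proofs of the theoretical results

We use two standard facts.

First, if $f:\mathbb N_0\to\mathbb R$ grows at most exponentially, then $\gamma(u)=\mathbb E_uf(N)$ is entire, and
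$$\mathbb E_vf(N)^2=\sum_{i\ge0}\frac{v^i\,\gamma^{(i)}(v)^2}{i!}. \tag{4}$$
This is Parseval's identity for Charlier polynomials, the one-point case of the Fock space identity of Last & Penrose (2011).

Second, let $\sigma^2\ge\tau^2$ bound the variance of a random variable, and let $\delta\le1/2$. A median-of-means estimate of its mean from $O(\sigma^2\tau^{-2}\log(1/\delta))$ independent observations has error at most $\tau$ with probability at least $1-\delta$ (Lugosi & Mendelson, 2019).

#### A.2.1 Proof of the propagation inequalities

For a function $\lambda$ of $X$ with values in $I$, put
$$D_j(\lambda)=\mathbb E[X_j\log(\mu_j/\lambda)-\mu_j+\lambda].$$
Thus $F_t-F_{t-1}=\sum_{j\in L_t}D_j(\nu_j)$.

**Lemma 7** (Hybrid models)**.** *For each $j\in L_t$, let $\lambda_j$ be a function of $(\mu_j,\nu_j)$ with values in $I$. Then*
$$F_{t-1}+\sum_{j\in L_t}D_j(\lambda_j)\ge0 .$$

*Proof.* List the nodes of $L_1,\dots,L_{t-1}$ first, followed by the other nodes in a topological order of $G$. Give node $j$ the rate $\nu_j$ if $j\in A_{t-1}$, the rate $\lambda_j$ if $j\in L_t$, and the rate $\mu_j$ otherwise.

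A true parent of a node outside $A_{t-1}$ either lies in $A_{t-1}$ or precedes that node in the second part of the list. Hence every rate depends only on earlier nodes, and the product of the Poisson probabilities is a probability law $R$. The displayed sum equals $\mathrm{KL}(P\|R)$. ∎

*Proof of Lemma 2.* Taking $\lambda_j=\nu_j$ in Lemma 7 gives $F_t\ge0$.

**Step 1: the link errors.** Direct expansion gives
$$D_j(\sqrt{\mu_j\nu_j})=\tfrac12\{D_j(\nu_j)-e_j\}.$$
Lemma 7 therefore yields $F_{t-1}+\frac12(F_t-F_{t-1})-\frac12\sum_{j\in L_t}e_j\ge0$. This is the second inequality.

**Step 2: decomposition of the gap.** For $f\in C^2(I)$, define
$$\Delta_j^f=\mathbb E[f(\mu_j)-f(\nu_j)-f'(\nu_j)(X_j-\nu_j)],$$
which is linear in $f$. Conditioning on the true parents gives $\mathbb Eg(X_j)=\mathbb E\varphi(\mu_j)$ and
$$\mathbb E[X_jf'(\mu_j)]=\mathbb E[\mu_jf'(\mu_j)]. \tag{5}$$
It follows that $\Delta_j=\Delta_j^\varphi$, and that $\Delta_j^{f_0}=D_j(\nu_j)$ for $f_0(u)=u\log u-u$.

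The entire function $u\varphi''(u)$ vanishes at zero, so it is not a positive constant on $I$. Hence $\kappa>1$, and we can write
$$\varphi=c_*\{f_0+(\kappa-1)f\},\qquad 0\le uf''(u)\le1\ \text{ on }I.$$
Consequently,
$$\frac{\Delta(L_t)}{c_*}=F_t-F_{t-1}+(\kappa-1)\sum_{j\in L_t}\Delta_j^f. \tag{6}$$

**Step 3: the remainder.** For $s\in I$, let
$$\lambda_j(s)=\mu_j\exp\{f'(s)-f'(\mu_j)\}.$$
Since $0\le f''(u)\le1/u$, the number $\lambda_j(s)$ lies between $\mu_j$ and $s$. Also $\lambda_j'(s)=\lambda_j(s)f''(s)$. Using (5),
$$\begin{aligned}
\Delta_j^f-D_j(\lambda_j(\nu_j))
&=\mathbb E\big[\{\nu_jf'(\nu_j)-f(\nu_j)\}-\{\mu_jf'(\mu_j)-f(\mu_j)\}-\{\lambda_j(\nu_j)-\mu_j\}\big]\\
&=\mathbb E\int_{\mu_j}^{\nu_j}\{s-\lambda_j(s)\}f''(s)\,ds .
\end{aligned}$$
The integrand is nonnegative for $s\ge\mu_j$ and nonpositive for $s\le\mu_j$. The oriented integral is thus nonnegative. Lemma 7 now gives $\sum_{j\in L_t}\Delta_j^f\ge-F_{t-1}$. Substituting in (6) proves $\Delta(L_t)/c_*\ge F_t-\kappa F_{t-1}$. ∎

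#### A.2.2 Local identities and the switching chain

**Local identities.** Let $\psi$ be any dispersion statistic, and put $\sigma_v(x)=\partial_v\psi(x,v)$. The growth condition permits differentiation under the expectation. Since $\Psi$ is minimized on the diagonal, both of its first partial derivatives vanish at interior diagonal points. Differentiating along the diagonal gives $\Psi_{uu}=-\Psi_{uv}=\Psi_{vv}=c(v)/v$ at $(v,v)$. By continuity, for all $v\in I$,
$$\mathbb E_v\sigma_v(N)=0,\qquad \mathbb E_v[\sigma_v(N)(N-v)]=-c(v),\qquad \mathbb E_v\partial_v^2\psi(N,v)=\frac{c(v)}v . \tag{7}$$
Projecting onto $x-v$, we obtain
$$\sigma_v(x)=-\frac{c(v)}v(x-v)+r_v(x),\qquad c^+(v)=c(v)+\frac{v\,\mathbb E_vr_v(N)^2}{c(v)}, \tag{8}$$
where $r_v$ is orthogonal to affine functions under $\mathrm{Poisson}(v)$. For a Bregman statistic, $r_v=0$ and $\kappa_+=\kappa$.

Finally, $0=\Psi(v,v)=\Psi(v,a)+\int_a^v\mathbb E_v\sigma_s(N)\,ds$, so
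$$\Psi(v,a)=\int_a^vc(s)\frac{v-s}s\,ds-\int_a^v\mathbb E_vr_s(N)\,ds. \tag{9}$$

**The switching chain.** Fix $u,v\in(a,b)$ and a bounded function $h$ with $\mathbb E_vh(N)=0$ and $\mathbb E_vh(N)^2=1$. The nodes are $0,1,\dots,m$. Let $X_0\sim\mathrm{Poisson}(a)$, and put
$$\mathcal E_t=\{X_0\equiv t\bmod2\},\qquad \pi_t=P(\mathcal E_t)\in(0,1).$$
Set $\mu_m=v$. For $1\le t<m$, set
$$\mu_t=\begin{cases}u+\beta_t\sqrt u\,h(X_{t+1})&\text{on }\mathcal E_t,\\ v&\text{on }\mathcal E_t^c,\text{ if }t\ge2,\\ u&\text{on }\mathcal E_t^c,\text{ if }t=1.\end{cases}$$
For sufficiently small $\beta_t>0$, all rates lie in $I$. The parents of $t$ are $0$ and $t+1$.

Given $X_0$, the other variables split into independent blocks. There is a pair $(X_{t+1},X_t)$ for each $t<m$ such that $\mathcal E_t$ holds, and the remaining blocks are single Poisson variables. The pair has the law of
$$Y\sim\mathrm{Poisson}(v),\qquad Z\mid Y\sim\mathrm{Poisson}\{u+\beta\sqrt u\,h(Y)\}, \tag{10}$$
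with $\beta=\beta_t$.

#### A.2.3 Proof of the exact amplification formula

*Proof of Theorem 3.* Iterating Lemma 2 gives the upper bound in (i). The lower bound in (i) is a special case of (ii), which we now prove.

**Step 1: a reversed fit.** Take the switching chain with $m=T+1$. Let $L_1=\{0,1,T+1\}$, with fitted rates $a,u,v$ respectively. Fix a real number $\zeta$ and a bounded function $\xi$ with $\mathbb E_u\xi(N)=0$ and $\mathbb E_u\xi(N)^2=1$. For $2\le t\le T$, let $L_t=\{t\}$ and
$$\nu_t=u\ \text{ on }\mathcal E_t,\qquad \nu_t=v+\zeta\beta_{t-1}\xi(X_{t-1})\ \text{ on }\mathcal E_{t-1}.$$
These rates lie in $I$ when the $\beta_t$ are small. In the notation of (10), put
$$U(\beta)=\mathbb E\,\psi(Z,u),\qquad R(\beta)=\mathbb E\,\psi\{Y,v+\zeta\beta\xi(Z)\}.$$
Then $\Delta(L_1)=\pi_1U(\beta_1)$, and $\Delta(L_t)=\pi_tU(\beta_t)+\pi_{t-1}R(\beta_{t-1})$ for $t\ge2$.

**Step 2: expansion of the gaps.** Expanding $\Psi$ in its first argument gives $U(\beta)=c(u)\beta^2/2+o(\beta^2)$.

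Let $\theta=\mathbb E_u[\xi(N)(N-u)]/\sqrt u$. Since $h$ is bounded, uniformly in $Y$,
$$\mathbb E\{\xi(Z)\mid Y\}=\beta\theta h(Y)+O(\beta^2),\qquad \mathbb E\{\xi(Z)^2\mid Y\}=1+O(\beta).$$
Taylor's formula, dominated convergence, and (7) give
$$R(\beta)=\beta^2\Big\{\zeta\theta\,\mathbb E_v(\sigma_vh)+\frac{\zeta^2c(v)}{2v}\Big\}+o(\beta^2).$$
Choose $\zeta=-v\theta\,\mathbb E_v(\sigma_vh)/c(v)$. Then
$$R(\beta)=-\frac{q\,c(u)\beta^2}2+o(\beta^2),\qquad q=\frac{v\theta^2\{\mathbb E_v(\sigma_vh)\}^2}{c(v)\,c(u)} .$$

**Step 3: the edge weights.** For $s\downarrow0$, define $\beta_t$ by
$$\frac{\pi_t\beta_t^2}2=\frac{s\,(1+q+\dots+q^{t-1})}{c(u)} .$$
Step 2 gives $\Delta(L_t)=s+o(s)$ for every $t\le T$.

The variable $X_0$ has the same law under $P$ and $Q$. Given $X_0$, both laws factorize over the same blocks. Thus $\mathrm{KL}(P\|Q)$ is a sum of nonnegative block contributions. On $\mathcal E_T$, the pair $(X_{T+1},X_T)$ has $Q$-law $\mathrm{Poisson}(v)\otimes\mathrm{Poisson}(u)$. Keeping only this contribution,
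$$\mathrm{KL}(P\|Q)\ge\pi_T\,\mathbb E\,\mathrm{KL}\big(\mathrm{Poisson}\{u+\beta_T\sqrt u\,h(Y)\}\,\big\|\,\mathrm{Poisson}(u)\big)=\frac{\pi_T\beta_T^2}2+o(s).$$
Hence $\Gamma_T\ge(1+q+\dots+q^{T-1})/c(u)$.

**Step 4: optimization.** Bounded functions are dense in $L^2$. We may therefore let $h$ tend to $\sigma_v/(\mathbb E_v\sigma_v^2)^{1/2}$ and $\xi$ tend to $(x-u)/\sqrt u$, so that $q\to c^+(v)/c(u)$. The functions $c$ and $c^+$ are continuous. Letting $u$ approach a minimizer of $c$ and $v$ a maximizer of $c^+$ proves the lower bound.

It remains to show $\kappa_+>1$. By (8), $\kappa_+\ge1$, and equality forces $c\equiv c_*$ and $r_v\equiv0$. Equation (9) would then give $v\gamma''(v)=c_*$ on $I$ for the entire function $\gamma=\Psi(\cdot,a)$. This identity would extend to $v=0$, which is impossible. ∎

#### A.2.4 Proof of the reversal theorem

*Proof of Theorem 4.* We use two properties of population PoET. Let $A$ be the set of previously assigned nodes.

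- A node $j$ can be assigned only with a parent set $S\subseteq A$ such that $|\Delta_{j|S}|\le\tau$.
- A node $j$ is assigned if $|\Delta_{j|A}|\le\tau$. Population gaps are nonincreasing in the conditioning set, so the expansion step adds every candidate it examines until the test passes.

**Step 1: the variance explained by a child.** Choose $u,v\in(a,b)$ and $h$ such that
$$\frac vu\,\theta_h^2>q,\qquad \theta_h=\frac{\mathbb E_v[h(N)(N-v)]}{\sqrt v}.$$
This is possible because $\theta_h$ can be arbitrarily close to one. For the pair (10), let $W(\beta)=\mathrm{Var}\,\mathbb E(Y\mid Z)$. Linear prediction gives
$$W(\beta)\ge\frac{\mathrm{Cov}(Y,Z)^2}{\mathrm{Var}\,Z}=\frac{v\theta_h^2\beta^2}{1+\beta^2}.$$

For an upper bound, let $\lambda,\lambda'$ be independent copies of the rate of $Z$. Cauchy–Schwarz and the convexity of the $\chi^2$ divergence in its second argument give
$$W(\beta)\le v\,\mathbb E\,\chi^2(P_{Z|Y}\|P_Z)\le v\,\mathbb E\big[e^{(\lambda-\lambda')^2/\lambda'}-1\big]=O(\beta^2).$$
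Hence there are $\bar\beta>0$ and $K>q$ such that, for $0<\beta\le\bar\beta$, the rates lie in $I$ and
$$q\,u\beta^2\le W(\beta)\le K\,u\beta^2. \tag{11}$$

**Step 2: the model.** Parametrize the chain by $w_t=\pi_tu\beta_t^2$. Fix $\tau_0\in(0,1)$ so small that $w_t\le K\tau_0$ implies $\beta_t\le\bar\beta$. Define
$$w_1=\tau,\qquad w_t=\pi_{t-1}W(\beta_{t-1}),$$
up to the first index $T$ with $w_T\ge\tau_0$. By (11), $qw_{t-1}\le w_t\le Kw_{t-1}$. Therefore
$$2\le T\le2+\frac{\log(1/\tau)}{\log q},\qquad w_T\le K\tau_0,\qquad w_{T-1}\ge\frac{\tau_0}K .$$
Take $m=2T$, and set $w_t=\tau_0$ for $T<t<2T$. The model has $2T+1$ nodes, and $w_t>\tau$ for $1<t<2T$.

The links are bounded functions on a lattice, so they are Lipschitz. The law has full support and each link depends on each parent. Thus $\Delta_{j|S}=\mathbb E\,\mathrm{Var}(\mu_j\mid X_S)>0$ for every set $S$ of non-descendants that omits a parent.

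**Step 3: the run.** Nodes $0$, $1$, and $2T$ have marginal gaps $0$, $\tau$, and $0$. Every other node has $\Delta_{t|\emptyset}\ge\Delta_{t|\{0\}}=w_t>\tau$. So the first layer is $\{0,1,2T\}$.

Suppose that, before step $s\in\{2,\dots,T\}$, the assigned set is
$$A=\{0,1,\dots,s-1\}\cup\{2T-s+2,\dots,2T\}.$$
The block structure gives three cases.

- If $s<t<2T-s+1$, neither chain neighbor of $t$ is in $A$. Then $\Delta_{t|S}\ge\Delta_{t|A}=w_t>\tau$ for all $S\subseteq A$, and $t$ is deferred.
- If $t=2T-s+1$, then $A$ contains both parents of $t$ and does not contain $t-1$. Then $\Delta_{t|A}=0$, and $t$ is assigned.
- If $t=s$, then $A$ contains $s-1$ and does not contain $s+1$. The event $\mathcal E_s$ contributes $w_s$ to the gap, and $\mathcal E_{s-1}$ contributes $-\pi_{s-1}W(\beta_{s-1})$. These cancel, so $s$ is assigned. Since $\Delta_{s|A\setminus\{s-1\}}=w_s>\tau$, every passing parent set contains $s-1$.

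By induction, all nodes are assigned after step $T$. The output contains $T-1\to T$, whereas the true edge is $T\to T-1$.

**Step 4: the strength of the reversed edge.** Given $X_0$, on $\mathcal E_{T-1}$, the variable $X_T$ is independent of all variables outside its pair. Also $|\sqrt x-\sqrt y|\ge|x-y|/(2\sqrt b)$ on $I$. Therefore
$$s_{T,T-1}\ge\frac{w_{T-1}}{4b}\ge\frac{\tau_0}{4bK}=:s_0 . \qquad ∎$$

#### A.2.5 Proof of the optimal cost

**Lemma 8** (Properties of the Chebyshev statistic)**.** *For $\psi_T$, we have $c_*\ge3/4$ and $\kappa^T/c_*\le3$. Moreover, $\mathbb E\,\psi_T(X_j,\nu_j)^2\le k!\,B^k$ for every true model and fit.*

*Proof.* On $I$ we have $|\mathcal C_k(z(u))|\le1$, while $\mathcal C_k(z(0))=(\rho^k+\rho^{-k})/2\ge4T$. By (3), $|c-1|\le1/(4T)$ on $I$. Hence $c_*\ge3/4$ and $\kappa\le1+2/(3T)$, which gives $\kappa^T/c_*\le\frac43e^{2/3}<3$. It also follows that $|\varphi|,|\varphi'|\le B$ on $I$.

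For complex $z$ we have $|\mathcal C_k(z)|\le(2|z|+1)^k$. By (3), $|\varphi''|\le B^k$ on the circle $|u|=b+1$, and so on the disc that it bounds. Integration and Cauchy's estimate give $|\varphi^{(i)}(v)|\le i!\,B^k$ for $v\in I$.

Since $\varphi$ has degree $k+1$, identity (4) yields $\mathbb E_vg(N)^2\le k!\,B^k$ for $v\in I$. Conditioning on the true parents gives the same bound for $\mathbb Eg(X_j)^2$. The other terms of (2) are at most $B(1+x)$ in absolute value. ∎

The next bound is classical. We include its short proof.

**Lemma 9** (Polynomial approximation of $v\log v$)**.** *There is $c_0=c_0(a,b)>0$ such that, for $d\ge2$, every polynomial of degree less than $d$ differs from $v\log v$ by at least $c_0\rho^{-d}/d^2$ somewhere on $I$.*

*Proof.* Put $r=(b-a)/2$ and
$$v=\frac{a+b}2+r\cos\vartheta=\frac{r\rho}2\,|1+\rho^{-1}e^{i\vartheta}|^2 .$$
Then $\log v=\mathrm{const}+2\sum_{l\ge1}(-1)^{l+1}\rho^{-l}\cos(l\vartheta)/l$. Multiplying by $v$, the coefficient of $\cos(d\vartheta)$ in $v\log v$ has absolute value
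$$r\rho^{-d}\Big\{\frac{\rho}{d(d-1)}-\frac{\rho^{-1}}{d(d+1)}\Big\}\ge\frac{r(\rho-\rho^{-1})\rho^{-d}}{d^2}.$$
Subtracting a polynomial of degree less than $d$ leaves this coefficient unchanged. A cosine coefficient is at most twice the supremum norm. ∎

*Proof of Theorem 5.* Theorem 3(i) and Lemma 8 give $\Gamma_T(\psi_T)\le3T$ and $M(\psi_T)\le k!\,B^k$. Since $k\sim\log T/\log\rho$, the logarithm of the cost is at most $(1+o(1))\Lambda_T$.

For the lower bounds, take any dispersion statistic and scale it so that $c_*=1$. Put $\omega=1$ if it is a Bregman statistic, and $\omega=1/2$ otherwise. Let $\eta=(\log T)^2/T$, with $T$ large. All estimates below are uniform in $\psi$.

**Case 1: $\kappa_+>1+\eta$.** The term $i=2$ of (4), applied to $\psi(\cdot,v)$, gives $M\ge c(v)^2/2\ge1/2$. Theorem 3(ii) gives
$$\log\Gamma_T\ge(T-1)\log(1+\eta)=(1-o(1))(\log T)^2 .$$
The logarithm of the cost therefore exceeds $\Lambda_T$.

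**Case 2: $\kappa_+\le1+\eta$.** By (8), $1\le c\le1+\eta$ and $\mathbb E_sr_s(N)^2\le B\eta$ for $s\in I$. Cauchy–Schwarz with the Poisson likelihood ratio gives
$$|\mathbb E_vr_s(N)|\le\{\mathbb E_sr_s(N)^2\}^{1/2}\,e^{(v-s)^2/(2s)}\le B\sqrt\eta .$$
For a Bregman statistic the left side is zero. In both cases, (9) yields
$$\sup_{v\in I}\big|\Psi(v,a)-\{v\log(v/a)-v+a\}\big|\le\delta:=B\eta^\omega .$$

Let $\gamma=\Psi(\cdot,a)$. Identity (4) at $v=a$ gives $|\gamma^{(i)}(a)|/i!\le\{M/(a^i\,i!)\}^{1/2}$. Hence the Taylor polynomial of $\gamma$ at $a$ of degree $d-1$ has error on $I$ at most
$$\sqrt M\sum_{i\ge d}\frac{(b/\sqrt a)^i}{\sqrt{i!}}\le B^d\sqrt{M/d!},$$
where we used $(d+l)!\ge d!\,l!$. Lemma 9 now implies, for every $d\ge2$,
$$c_0\rho^{-d}/d^2\le\delta+B^d\sqrt{M/d!}\,.$$

Choose the largest $d$ for which the left side is at least $2\delta$. Then $d=(\omega+o(1))\log T/\log\rho$ and $M\ge d!\,B^{-d}$. Thus $\log M\ge(\omega-o(1))\Lambda_T$. Since $\Gamma_T\ge1$ by Theorem 3(ii), both lower bounds follow. ∎

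#### A.2.6 Proof of the finite-sample guarantee

*Proof of Theorem 6.* Condition on the training data and on the batches before step $t$. The candidate links at step $t$ are then fixed, and batch $t$ is independent of them. Lemma 8 bounds the variance of each validation term by $k!\,B^k$. Apply the median-of-means bound with $\delta=\alpha/(2pT)$, and take a union bound over at most $pT$ estimates. Since $T\le p$, the stated sample size ensures that, with probability at least $1-\alpha$,
$$|\widehat\Delta_j-\Delta_j|\le\tau$$
for every estimate computed. We work on this event.

For (i), every assigned node has $\Delta_j\le3\tau$. If some nodes are unassigned, place them in one extra layer with arbitrary constant links. This does not alter the earlier values of $F_t$. For each accepted layer $t\le T$, Lemmas 2 and 8 give
$$F_t\le\frac1{c_*}\sum_{s\le t}\kappa^{t-s}\,3\tau|L_s|\le9p\tau=\frac\varepsilon2 .$$
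The second inequality of Lemma 2 gives $\sum_{j\in L_t}e_j\le\varepsilon$, and (1) gives the claim about edges. If all nodes are assigned, the last value of $F_t$ is $\mathrm{KL}(P\|Q)$.

For (ii), consider an unassigned node whose true parents all lie in $A_{t-1}$. It has $\widehat\Delta_j\le2\tau$, so it is assigned at step $t$. Such a node exists whenever any node remains, so the algorithm does not stop at an empty layer before then. By induction, the first $t$ topological layers of $G$ are assigned by step $t$. All nodes are therefore assigned by step $T$. ∎
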